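# How Many Examples Does Analogical Inference Need? A Phase Transition at $(4/3)^{n/2}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Analogical inference labels an instance from three known instances that form a proportion with it. Its theory describes the functions for which such labels are correct, and bounds the error for nearby functions. These guarantees apply only to the instances that analogy can reach. In this paper, we determine how many examples are needed to reach them, for uniformly random Boolean instances under the minimal model of analogy. When inference may be iterated without limit, there is an all-or-nothing transition at $(4/3)^{n/2+o(n)}$ examples, where $n$ is the number of attributes. Below it, the sample grows by a vanishing fraction. Above it, every instance is reached. For each fixed number of rounds, we find the sample complexity and the expected coverage up to constant factors. The lower bounds allow arbitrary reuse of examples and inferred instances, and rest on a structure theorem valid for every sample. As applications, we obtain guarantees on the whole domain for regression and for classification with noisy labels, with no regularity assumption on the sample.

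## 1 Introduction

An analogical proportion $a:b::c:d$ states that $a$ differs from $b$ as $c$ differs from $d$. If the labels of $a,b,c$ are known, the Analogical Inference Principle obtains the label of $d$ by solving the same proportion among labels. This principle underlies analogical classifiers (Miclet, Bayoudh, and Delhay 2008; Hug et al. 2016), and it has been proposed as a way of enlarging small training sets (Couceiro et al. 2017).

Theoretical work has concentrated on soundness. Couceiro et al. (2017) proved that Boolean inference is error-free exactly for affine functions. Cunha et al. (2025) refuted a bound of Couceiro et al. (2018) for nearly affine functions, and proved new bounds that also cover regression. Their worst-case bound needs a triple of examples in proportion with the query. Their average-case bound assumes a *regular* sample, which in particular supplies such a triple for every query.

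This leaves open the other half of a learning guarantee: **how many random examples does analogy need in order to answer at all?** Since inferred instances can serve in further analogies, one might hope that a small sample eventually generates the whole domain. Indeed, $n+1$ well-chosen examples do.

We answer this question for $n$ Boolean attributes. Firstly, we show that the threshold for unlimited inference is $(4/3)^{n/2}\approx1.1547^n$, up to subexponential factors. Secondly, we determine the threshold for each fixed number of rounds up to a constant factor. Thirdly, we prove a deterministic theorem that explains the lower bounds: every inferred instance has a witness in the sample that is as constrained as if no example had been reused. Finally, we derive guarantees for regression and classification above the threshold.

Section 2 recalls the framework and earlier work, and Section 3 illustrates the difficulty caused by reuse. Section 4 presents the main results, which Section 5 applies to labelled data. The two longer proofs are given in full in the Appendix.

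## 2 Background and Related Work

### 2.1 Proportions and Extensions

Let $\mathbb B=\{0,1\}$. In the *minimal model* (Miclet and Prade 2009), four points of $\mathbb B^n$ are in proportion when each coordinate has the pattern $u:u::v:v$ or $u:v::u:v$. Equivalently,
$$a+d=b+c\quad\text{in }\mathbb R^n.$$
The parameterized proportions $a_i^{p_i}+d_i^{p_i}=b_i^{p_i}+c_i^{p_i}$ used by Cunha et al. (2025) reduce to this relation on $\mathbb B^n$, for all powers $p_i>0$.

The instances reachable in one step from $S\subseteq\mathbb B^n$ form the set
$$\mathbf E(S)=\{b+c-a: a,b,c\in S\}\cap\mathbb B^n\supseteq S .$$
The *analogical extension* of Hug et al. (2016) also requires the equation on labels to be solvable, so it is contained in $\mathbf E(S)$. Our lower bounds on the sample size therefore hold for every target function and every rule for combining labels.

In Klein's model, the sum is taken modulo 2. Every triple can then be completed, and iteration produces the affine hull of $S$ over the two-element field. Slightly more than $n$ random examples thus generate the domain.

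### 2.2 Related Thresholds

In the minimal model, a random triple can be completed with probability $(3/4)^n$. Hence $N$ examples give about $N^3(3/4)^n$ nontrivial completions, which balances $N$ at $N=(4/3)^{n/2}$. Erdős and Füredi (1983) used this calculation to build subsets of the cube without right angles, by deleting a point from each such triple. It does not tell us what happens when the completions are added and used again.

Similar balances predict list sizes in lattice sieving, under the heuristic that derived vectors behave like independent random ones (Nguyen and Vidick 2008; Bai, Laarhoven, and Stehlé 2016). Doulgerakis and Laarhoven (2026) rigorously analyze a sieve that controls its output distribution by rejection sampling. A lower bound for analogical inference must instead cover every possible sequence of steps.

Conlon and Gowers (2017) determined the density at which all proportion-preserving maps on a random subset of a finite abelian group become affine. As in Klein's model, every triple has a completion in the group.

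### 2.3 Limitations of Existing Guarantees

The soundness results above do not estimate the size of the extension. For one round, this size follows from an elementary moment computation. From the second round on, the available instances are dependent. To our knowledge, no matching bounds were known for two or more rounds, or for unlimited inference.

## 3 An Illustrative Example

View $j$ examples as the rows of a $j\times n$ matrix. Suppose that they are combined along a ternary tree of analogies, each being used once. The tree has $(j-1)/2$ internal nodes. In any coordinate, the value at a node leaves three possibilities for its children. So only $2\cdot3^{(j-1)/2}$ of the $2^j$ possible columns are admissible, and random examples fit the tree with probability $(3/4)^{(j-1)n/2}$.

Reuse destroys this estimate. Take examples $a,b,c_1,\dots,c_r$ and infer
$$x_1=c_1+b-a,\qquad x_{i+1}=c_{i+1}+x_i-c_i .$$
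Then $x_i=c_i+b-a$. Coordinates where $a$ and $b$ agree impose no constraint, so there are $2^{r+1}+2$ admissible columns. Random examples fit this chain with probability more than $2^{-n}$, *whatever its length*. For any exponential sample size, the expected number of sufficiently long chains is therefore enormous.

This particular chain has an obvious shortcut. In general, however, reused differences may satisfy complicated linear relations, and an example may be needed in a derivation even though it cancels from the result. We must show that no such arrangement lowers the threshold.

## 4 Iterated Analogical Extensions

### 4.1 Sample Complexity

**Definition 1.** Let $\mathbf E^0(S)=S$ and $\mathbf E^{t+1}(S)=\mathbf E(\mathbf E^t(S))$. The *analogical closure* of $S$ is $\mathbf E^\infty(S)=\bigcup_t\mathbf E^t(S)$.

A *random sample of size $N$* consists of $N$ independent uniform points of $\mathbb B^n$. "With high probability" means with probability tending to 1 as $n\to\infty$. Put
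$$\lambda=\frac2{\sqrt3},\qquad \lambda_t=\lambda\cdot3^{1/(2\cdot3^t)} .$$

**Theorem 2.** *Fix $0<\varepsilon<\lambda-1$, and let $S$ be a random sample of size $N$.*

1. *If $N\le(\lambda-\varepsilon)^n$, then $|\mathbf E^\infty(S)\setminus S|\le N/n$ with high probability.*
2. *If $N\ge(\lambda+\varepsilon)^n$, then $\mathbf E^t(S)=\mathbb B^n$ with high probability, for some $t=O(\log(1/\varepsilon))$ independent of $n$.*

The next result gives the trade-off between examples and rounds.

**Theorem 3.** *Fix $t\ge1$ and put $k=3^t$. For a random sample $S$ of size $N$, let $\operatorname{cov}_t=2^{-n}\,\mathbb E|\mathbf E^t(S)|$. There are constants $c_t,C_t>0$ such that the following statements hold.*

1. *For all large $n$ and all $N\ge\lambda^n$,*
$$c_t\min\{1,(N/\lambda_t^n)^k\}\le\operatorname{cov}_t\le C_t\,(N/\lambda_t^n)^k .$$
2. *If $N/\lambda_t^n\to0$, then $\operatorname{cov}_t\to0$. If $N/\lambda_t^n\to\infty$, then $\operatorname{cov}_t\to1$.*
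3. *If $N\ge C_t\,n\lambda_t^n$, then $\mathbf E^t(S)=\mathbb B^n$ with high probability.*

| Rounds | 1 | 2 | 3 | 4 | unlimited |
|---|---|---|---|---|---|
| Base of the threshold | 1.3867 | 1.2274 | 1.1784 | 1.1626 | 1.1547 |

### 4.2 Witnesses for Inferred Instances

**Definition 4.** A nonempty set $J\subseteq\mathbb B^n$ is *thin* if the matrix whose rows are the elements of $J$ has at most $2\cdot3^{(|J|-1)/2}$ distinct columns.

This is the number of columns admitted by a tree without reuse. Our main technical result, which involves no randomness, recovers the same number for arbitrary derivations.

**Theorem 5.** *The following statements hold for all $n$ and all $S\subseteq\mathbb B^n$.*

1. *Every $x\in\mathbf E^t(S)$ lies in the real affine hull of a thin set $J\subseteq S$ with $|J|\le3^t$.*
2. *For each integer $K\ge1$ there is an integer $R$, depending only on $K$, such that if $\mathbf E^R(S)\ne\mathbf E^\infty(S)$, then $S$ has a thin subset $J$ with $K<|J|\le3R(K+1)$.*

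The proof, given in Appendix A, traces $x$ back to the sample through an increasing sequence of linear subspaces. Only the steps that resolve a reused sum or difference can create too many columns. We order the steps so that these sums and differences form two linearly independent families. An inequality for such families then bounds their total effect by $\sqrt3$ per step, which is exactly the rate of a tree.

**Lemma 6.** *In a random sample of size $N$, the expected number of thin subsets of size $j$ is at most $2^{2^j}N(N/\lambda^n)^{j-1}$.*

*Proof.* There are at most $N^j$ choices of $j$ distinct sample indices, and at most $2^{2^j}$ choices for a set of at most $2\cdot3^{(j-1)/2}$ allowed columns. Each of the $n$ independent columns is allowed with probability at most $2\cdot3^{(j-1)/2}/2^j=\lambda^{-(j-1)}$. ∎

### 4.3 Reaching a Given Instance

A *$t$-derivation* of $x$ labels the complete ordered ternary tree of depth $t$ by points of $\mathbb B^n$. The root is $x$, and each internal node with children $a,b,c$ equals $b+c-a$. Such a derivation is determined by its $k=3^t$ leaves.

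**Proposition 7.** *Fix $t\ge1$ and $\kappa>0$. Let $\mathcal G$ contain at least a fraction $\kappa$ of the $t$-derivations of $x$. Give each leaf of the tree its own list of $m$ uniform points, all $km$ points being independent. With probability at least*
$$(\kappa-o(1))\,(1+\lambda_t^n/m)^{-k},$$
*some derivation in $\mathcal G$ takes each leaf from the corresponding list. The term $o(1)$ is uniform in $x$, $\mathcal G$ and $m$.*

The proof combines the second moment method with a strict entropy inequality on the tree. It is given in Appendix B.

### 4.4 Proof of the Threshold Theorems

The affine hull of $j$ points contains at most $2^{j-1}$ points of $\mathbb B^n$, since its points are determined by at most $j-1$ coordinates. A witness with one element yields no new point. Theorem 5(1) and Lemma 6 thus give
$$\mathbb E\,|\mathbf E^t(S)\setminus S|\le\sum_{j=2}^{3^t}2^{j-1}2^{2^j}N(N/\lambda^n)^{j-1}.\tag{1}$$

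*Proof of Theorem 3.* Observe that $N(N/\lambda^n)^{k-1}=2^n(N/\lambda_t^n)^k$. The upper bound in part 1 follows from (1) and $|S|\le N$. Since coverage increases with $N$, so does the first limit in part 2. Proposition 7 with $\kappa=1$ and $m=\lfloor N/k\rfloor$ gives the lower bound and the second limit.

For part 3, take $2^{k+1}n$ disjoint batches of $k\lceil\lambda_t^n\rceil$ examples. For large $n$, each batch reaches a given $x$ with probability at least $2^{-k-1}$. All batches fail with probability at most $e^{-n}$, and a union bound over the $2^n$ instances concludes. ∎

*Proof of Theorem 2.* For part 1, put $\theta=1-\varepsilon/\lambda$, so that $N/\lambda^n\le\theta^n$. Choose $K$ with $\lambda\theta^K<1$, and take $R$ from Theorem 5(2). By Lemma 6, the expected number of thin subsets with $K<|J|\le3R(K+1)$ is $O_\varepsilon((\lambda\theta^K)^n)=o(1)$. Hence $\mathbf E^\infty(S)=\mathbf E^R(S)$ with high probability. By (1), we have $\mathbb E|\mathbf E^R(S)\setminus S|=O_\varepsilon(N\theta^n)$, and Markov's inequality concludes.

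Part 2 follows from Theorem 3(3), since $\lambda_t-\lambda=O(3^{-t})$. ∎

## 5 Regression and Classification Revisited

### 5.1 Analogy-based Regression

Fix $q>0$. The continuous analogy-preserving functions of Cunha et al. (2025) restrict on $\mathbb B^n$ to nonnegative functions $g$ with $g^q$ affine. Errors are measured by $d_q(u,v)=|u^q-v^q|^{1/q}$. We propagate labels along a derivation by
$$y_d^q=\max\{0,\ y_b^q+y_c^q-y_a^q\}.$$
This solves the analogical equation whenever it has a solution, and returns 0 otherwise.

**Corollary 8.** *Fix $t\ge1$ and let $N\ge C_tn\lambda_t^n$. With high probability, a random sample of size $N$ contains the leaves of a $t$-derivation of every $x\in\mathbb B^n$. If $f,g:\mathbb B^n\to\mathbb R_+$ satisfy $\max_x d_q(f(x),g(x))\le\delta$ and $g^q$ is affine, then the labels $y_x$ inferred from those of $f$ satisfy*
$$d_q(f(x),y_x)\le(3^t+1)^{1/q}\,\delta\quad\text{for every }x\in\mathbb B^n .$$

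*Proof.* The first assertion is Theorem 3(3). By induction, a node $z$ at height $i$ satisfies $|y_z^q-g(z)^q|\le3^i\delta^q$. Indeed, $g^q$ is affine, and truncation at 0 cannot increase the distance to $g(z)^q\ge0$. Comparing $g$ with $f$ at the root adds $\delta^q$. ∎

For $t=1$ this is the error bound $4^{1/q}\delta$ of Cunha et al., now with a sample size that makes it hold everywhere. Each further round saves an exponential factor in examples and costs a constant factor in error.

### 5.2 Analogy-based Classification

With Boolean labels, the minimal model forbids the label triples $(0,1,1)$ and $(1,0,0)$. This restriction leaves the exponential rates unchanged for affine targets. The same rates also allow for random label noise.

**Corollary 9.** *Fix $t\ge1$, and let $f:\mathbb B^n\to\mathbb B$ be affine modulo 2.*

1. *From $O_t(n\lambda_t^n)$ random examples, with high probability, $t$ rounds of inference using only solvable label equations recover $f$ everywhere.*
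2. *Suppose that each training label is flipped independently with probability $\eta<1/2$. From $O_{t,\eta}(n\lambda_t^n)$ random examples, with high probability, a majority vote over $t$-derivations recovers $f$ everywhere, with labels combined by Klein's rule.*

*Proof.* In a uniform $t$-derivation, each internal node and each coordinate independently select one of three cases: $a=b=c$, or $a=b\ne c$, or $a=c\ne b$. Suppose that $f$ depends on $s$ variables. The label equation at a node is unsolvable exactly when each of the last two cases occurs an odd number of times among these variables. This has probability
$$\tfrac14\left(1-2\cdot3^{-s}+(-1/3)^s\right)\le\tfrac14 .$$
So a fraction at least $\kappa=(3/4)^{(k-1)/2}$ of the derivations use only solvable equations, and these return $f(x)$ because $f$ is affine. Proposition 7 and the batch argument of Section 4.4 give part 1.

For part 2, take $r$ batches of the same size as before. In each batch that has one, choose a derivation of $x$ as in Proposition 7, without looking at the labels. Its vote is the sum modulo 2 of $k$ independently corrupted labels. Score a batch $1$, $-1$ or $0$ as its vote is right, wrong or absent. For large $n$, the scores are independent with mean at least $\beta=2^{-k-1}(1-2\eta)^k$. By Hoeffding's inequality, their sum is nonpositive with probability at most $e^{-r\beta^2/2}$. Take $r=\lceil2n/\beta^2\rceil$ and apply a union bound over $x$. ∎

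## 6 Conclusion

We have determined the sample complexity of analogical inference on uniform Boolean data, up to constant factors for each fixed number of rounds and up to subexponential factors for unlimited rounds. Iteration lowers the requirement from about $1.387^n$ to about $1.155^n$ examples, and no reuse of examples or conclusions lowers the base further. This holds even for constant target functions. The minimal model and Klein's model have the same analogy-preserving Boolean functions, yet one needs exponentially many random examples and the other only linearly many.

Two questions remain open. One is the subexponential factor in Theorem 2. The other is the exact threshold for nominal and real-valued attributes, since Lemmas 10 and 11 below fit together with constants specific to two values.

## Appendix A. Proof of Theorem 5

### A.1 Objects and Explorations

Lift $x\in\mathbb B^n$ to $\tilde x=(2x_1-1,\dots,2x_n-1,1)\in\{\pm1\}^{n+1}$. We use the following terms.

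- An *input* is a vector $\pm\tilde x$ with $x\in S$.
- An *item* is a vector $\pm\tilde x$ with $x\in\mathbf E^\infty(S)$.
- A *link* is a nonzero sum of two items.
- An *object* is an item or a link.

If a sum of three items lies in $\{\pm1\}^{n+1}$, its last coordinate shows that it has the form $\pm(\tilde b+\tilde c-\tilde a)$. So the items are exactly the vectors generated from the inputs by sums of three that stay in $\{\pm1\}^{n+1}$.

The *weight* $w$ of an item is the least number of leaves in a ternary tree of such sums producing it from inputs. Inputs have weight 1. If $x\in\mathbf E^t(S)$, then $w(\tilde x)\le3^t$. Conversely, $w(\tilde x)\le R$ implies $x\in\mathbf E^R(S)$. The weight of a link $v$ is the minimum of $w(a)+w(b)$ over items with $a+b=v$.

For each object other than an input, fix an optimal decomposition, and call its terms the *parents* of the object. An item has three parents and a link has two. The parents are items, they sum to the object, and their weights sum to its weight.

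We shall use the following fact about a linear subspace $\Lambda$.

> $(*)$ If an object $o\in\Lambda$ has a parent in $\Lambda$, then $o=o'+o''$ for objects $o',o''\in\Lambda$ with $w(o)=w(o')+w(o'')$.

For a link this is clear. For an item with parents $a,b,c$ and $a\in\Lambda$, take $o'=a$ and $o''=b+c$. The latter is nonzero because $w(a)<w(o)$. Its weight is $w(b)+w(c)$, since a cheaper decomposition would lower $w(o)$.

An object $o\in\Lambda$ is *expandable* in $\Lambda$ if it is not an input and none of its parents lies in $\Lambda$. An *exploration* is a sequence $\Lambda_0\subset\dots\subset\Lambda_r$ in which $\Lambda_0$ is spanned by one item and
$$\Lambda_i=\Lambda_{i-1}+\operatorname{span}(\text{parents of }o_i),$$
where $o_i$ is expandable in $\Lambda_{i-1}$. Each $\Lambda_i$ is spanned by items, and the $o_i$ are distinct. Expanding a link raises the dimension by 1. Expanding an item raises it by 1 or 2.

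### A.2 Counting Columns

Let $\Pi(\Lambda)$ be the set of restrictions to $\Lambda$ of the $n+1$ coordinate functionals. Its size is the number of distinct columns of any matrix whose rows form a basis of $\Lambda$. For a finite family $F$ of vectors, put
$$T(F)=\sum_{I\subseteq F}(2/3)^{\dim\operatorname{span}I}.$$
The next proof charges a constant factor for each independent linear condition, in the spirit of Odlyzko's (1988) bound for sign vectors in a subspace.

**Lemma 10.** *Let $F$ be the set of links expanded in an exploration ending at $\Lambda$. Then*
$$|\Pi(\Lambda)|\le2\cdot3^{(\dim\Lambda-1-|F|)/2}\,T(F).$$

*Proof.* Let $F_i$ be the set of links expanded in the first $i$ steps. For a subspace $U\subseteq\Lambda_i$, let $A_i(U)$ count the elements of $\Pi(\Lambda_i)$ that vanish on $U$. Put
$$\Phi_i(U)=\sum_{I\subseteq F_i}(2/3)^{\dim(U+\operatorname{span}I)},\qquad \alpha_i=2\cdot3^{(\dim\Lambda_i-1-|F_i|)/2}.$$
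We show by induction that $A_i(U)\le\alpha_i\Phi_i(U)$ for all $U$. The lemma is the case $U=\{0\}$ at the last step.

For $i=0$, we have $A_0(\{0\})\le2$ and $A_0(\Lambda_0)=0$.

Let $i\ge1$, $U'=U\cap\Lambda_{i-1}$ and $j=\dim U-\dim U'$. For $I\subseteq F_i$, we have $\operatorname{span}I\subseteq\Lambda_{i-1}$, so this span has the same intersection with $U$ as with $U'$. Hence
$$\Phi_i(U)=(2/3)^j\,\Phi_i(U').\tag{2}$$
Every functional counted by $A_i(U)$ extends some $\omega$ counted by $A_{i-1}(U')$. It is determined by $\omega$ and by its values, each $\pm1$, on the parents of $o_i$. We count these extensions.

*Case 1: $o_i$ is an item and the dimension rises by 2.* Put $\sigma=\omega(o_i)\in\{\pm1\}$. The values on the parents form one of the three permutations of $(\sigma,\sigma,-\sigma)$, and these three points are not collinear. Vanishing on $U$ confines the values to an affine space of dimension $2-j$. So there are at most $3-j\le3(2/3)^j$ extensions. Since $\alpha_i=3\alpha_{i-1}$ and $F_i=F_{i-1}$, the claim follows from (2).

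*Case 2: $o_i$ is an item and the dimension rises by 1.* No parent lies in $\Lambda_{i-1}$, so the value on any one parent determines the extension. Any two permutations of $(\sigma,\sigma,-\sigma)$ agree in some position. So there is at most one extension. Here $j\le1$, $\alpha_i=\sqrt3\,\alpha_{i-1}$ and $1\le\sqrt3\,(2/3)^j$, so the claim again follows from (2).

*Case 3: $o_i=v$ is a link.* Now $\alpha_i=\alpha_{i-1}$, and
$$\Phi_i(U')=\Phi_{i-1}(U')+\Phi_{i-1}(U'+\mathbb Rv)\ge\tfrac53\Phi_{i-1}(U').$$
Suppose that $j=0$. There are at most two extensions if $\omega(v)=0$, and at most one otherwise. Thus
$$A_i(U)\le A_{i-1}(U)+A_{i-1}(U+\mathbb Rv)\le\alpha_i\Phi_i(U).$$
If $j=1$, vanishing on $U$ determines the extension, so $A_i(U)\le\alpha_i\Phi_{i-1}(U')$. This suffices, because (2) gives $\Phi_i(U)\ge\frac23\cdot\frac53\,\Phi_{i-1}(U')\ge\Phi_{i-1}(U')$. ∎

Call a family of vectors *sparse* if every subspace $V$ contains at most $2\dim V$ of its members.

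**Lemma 11.** *If $F$ is finite and sparse, then $T(F)\le3^{|F|/2}$.*

*Proof.* The Rado–Horn theorem (Horn 1955) states that a finite family splits into two linearly independent families if and only if $|I|\le2\dim\operatorname{span}I$ for every subfamily $I$. So $F=A\sqcup B$ with $A$ and $B$ independent. We induct on $s=|F|$, over all such unions in all real vector spaces. The case $s=0$ is trivial. Write $G/a$ for the image of a family $G$ in the quotient by $\mathbb Ra$.

Suppose that some $a\in A$ lies outside $\operatorname{span}B$, and put $G=F\setminus\{a\}$. Both $G$ and $G/a$ are unions of two independent families. Hence
$$T(F)=T(G)+\tfrac23T(G/a)\le\tfrac53\,3^{(s-1)/2}\le3^{s/2}.$$
The same argument applies with $A$ and $B$ exchanged.

Otherwise $A$ and $B$ are bases of the same space, and we use symmetric exchange (Brualdi 1969). Fix $a\in A$, and denote the dual basis functionals by stars. Since $1=a^*(a)=\sum_{b\in B}b^*(a)\,a^*(b)$, some $b\in B$ has both factors nonzero. Then $a\notin\operatorname{span}(B\setminus\{b\})$ and $b\notin\operatorname{span}(A\setminus\{a\})$.

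Put $G=F\setminus\{a,b\}$. Each of $G$, $G/a$ and $G/b$ is a union of two independent families. Split the subfamilies of $F$ according to which of $a,b$ they contain. When both occur, dropping $b$ cannot decrease the summand. Therefore
$$T(F)\le T(G)+2\cdot\tfrac23T(G/a)+\tfrac23T(G/b)\le3\cdot3^{(s-2)/2}.\qquad∎$$

### A.3 Choosing the Order of Expansion

Call an exploration *fresh* if $o_i\notin\Lambda_{i-2}$ for all $i\ge2$. In particular, an exploration of length zero is fresh. For a space $\Lambda$ spanned by objects, let $W(\Lambda)$ be the least total weight of a basis consisting of objects. Clearly $\dim\Lambda\le W(\Lambda)$.

**Lemma 12.** *Every fresh exploration ending at $\Lambda$ can be continued to a space $\Lambda^*$ spanned by inputs, so that $\dim\Lambda^*\le W(\Lambda)$ and the set of all expanded links is sparse.*

*Proof.* Fix a total order $\prec$ on objects in which lighter objects come first. For a subspace $Q$, let $L(Q)$ be the span of the inputs in $Q$. While the current space $Q$ differs from $L(Q)$, expand the $\prec$-first object $o$ of $Q\setminus L(Q)$. We call these steps *greedy*.

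Such an object exists because $Q$ is spanned by items, and it is not an input. It is expandable, since otherwise $(*)$ would write it as a sum of two lighter objects of $Q$, both of which lie in $L(Q)$. The dimension increases at each step, so the process ends at a space $\Lambda^*=L(\Lambda^*)$.

*Dimension.* Express $o$ in a minimum-weight basis of $Q$. Some basis element with nonzero coefficient lies outside $L(Q)$, and it weighs at least $w(o)$. Exchanging it for $o$ gives a minimum-weight basis containing $o$. Replacing $o$ by its parents then gives a spanning family of the next space, with the same total weight. So greedy steps do not increase $W$, and $\dim\Lambda^*\le W(\Lambda)$.

*Sparsity.* Fix a subspace $V$. Let $v_1,\dots,v_s$ be the expanded links in $V$, in order of expansion. Let $Q_j\ni v_j$ be the current space just before $v_j$ is expanded, and put $Q_0=\{0\}$ and $Q_{s+1}=\Lambda^*$. The integers
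$$D_j=\dim(V\cap Q_j)+\dim(V\cap L(Q_j))$$
are nondecreasing and lie between $0$ and $2\dim V$. It suffices to find $s$ strict increases.

If $v_j\notin Q_{j-1}$, then $D_j>D_{j-1}$. This holds for $j=1$, and by freshness it holds whenever $v_j$ belongs to the initial exploration.

Suppose next that $v_j\in Q_{j-1}$ and that both $v_{j-1}$ and $v_j$ are greedy. As $v_j\notin L(Q_j)\supseteq L(Q_{j-1})$, it was a candidate when $v_{j-1}$ was chosen. Hence $v_{j-1}\prec v_j$. Since $v_j$ is later chosen in $Q_j$, we must have $v_{j-1}\in L(Q_j)$. But $v_{j-1}\notin L(Q_{j-1})$, so again $D_j>D_{j-1}$.

The only index $j\le s$ that can fail is thus that of the first greedy link. If there is one, then $v_s$ is greedy too. In that case $v_s\in L(Q_{s+1})\setminus L(Q_s)$, which supplies the missing increase. ∎

Choose $J\subseteq S$ whose lifts form a basis of $\Lambda^*$. Lemmas 10 and 11 give $|\Pi(\Lambda^*)|\le2\cdot3^{(|J|-1)/2}$. We have thus shown the following.

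> $(**)$ For every fresh exploration ending at $\Lambda$, there is a thin $J\subseteq S$ with $|J|\le W(\Lambda)$ whose lifts span a space containing $\Lambda$.

### A.4 Proof of Part 1

Apply $(**)$ to $\Lambda_0=\mathbb R\tilde x$, for which $W(\Lambda_0)\le3^t$. Then $\tilde x$ is a linear combination of the lifts of $J$. The last coordinate shows that the coefficients sum to 1, so $x$ lies in the affine hull of $J$. ∎

### A.5 Proof of Part 2

Looking for a witness of intermediate size is a standard device in bootstrap percolation (Aizenman and Lebowitz 1988). Here a heavy item might have a small witness, so we first construct a long fresh exploration.

The vectors of a $D$-dimensional subspace are determined by $D$ coordinates. Items have entries $\pm1$ and links have entries $0,\pm2$, so such a subspace contains at most $2^D+3^D$ objects. In an exploration of length at most $K$, each space therefore contains at most $M=2\cdot3^{2K+1}$ objects. Define
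$$\rho_K=2,\qquad\rho_{i-1}=3\rho_i^M\quad(1\le i\le K),\qquad R=\rho_0 .$$
Call an object $o\in\Lambda$ *$\rho$-isolated* if $w(o)\ge\rho$ and no object of $\Lambda$ has weight in $[w(o)/\rho,\,w(o))$. By $(*)$, such an object is expandable when $\rho\ge2$.

Suppose that $\mathbf E^R(S)\ne\mathbf E^\infty(S)$. Then some item has weight at least $R$. Let $o_1$ be a lightest such item. Its parents weigh less than $R$, so $w(o_1)<3R$. The objects of $\Lambda_0=\mathbb Ro_1$ are $\pm o_1$ and $\pm2o_1$, of weights $w(o_1)$ and $2w(o_1)$. Thus $o_1$ is $\rho_0$-isolated in $\Lambda_0$.

Let $1\le i\le K$, and suppose that $o_i$ is $\rho_{i-1}$-isolated in $\Lambda_{i-1}$. Expand it to obtain $\Lambda_i$, and let $u$ be a heaviest parent, so that $w(u)\ge w(o_i)/3$. While $\Lambda_i$ contains an object with weight in $[w(u)/\rho_i,\,w(u))$, replace $u$ by that object. There are at most $M-1$ replacements, so at the end
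$$w(o_i)>w(u)\ge\frac{w(o_i)}{3\rho_i^{M-1}}=\rho_i\,\frac{w(o_i)}{\rho_{i-1}}\ge\rho_i .$$
Hence $u$ is $\rho_i$-isolated in $\Lambda_i$. Moreover $u\notin\Lambda_{i-1}$, by the isolation of $o_i$. Set $o_{i+1}=u$.

This gives a fresh exploration of length $K$, so $\dim\Lambda_K>K$. The space $\Lambda_K$ is spanned by $o_1$ and the parents of $o_1,\dots,o_K$. Each $o_i$ weighs less than $3R$, so $W(\Lambda_K)\le3R(K+1)$. Statement $(**)$ gives the required thin set. ∎

## Appendix B. Proof of Proposition 7

Let $\tau=(k-1)/2$ be the number of internal nodes, and put $\gamma=3^{\tau/k}=2/\lambda_t$. The set $\mathcal D$ of $t$-derivations of $x$ has $3^{\tau n}=\gamma^{nk}$ elements.

Pass to $\pm1$ coordinates, and negate each node once for every first-child edge on its path from the root. Each internal node is then the sum of its children. In a uniform derivation, the $n$ coordinates are independent. Up to a global sign, each follows the same process: the root is $+1$, and each internal node passes its value to two children and the opposite value to the third, chosen uniformly.

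For a set $I$ of leaves, let $H(I)$ be the entropy in bits of this process on $I$, and put
$$\varphi(I)=H(I)-|I|\log_2\gamma .$$
This function vanishes on the empty set and on the set of all leaves.

**Step 1: $\varphi(I)>0$ for every other $I$.** This is a strict form, for this process, of Shearer's inequality (Chung et al. 1986).

Entropy is submodular, so the minimizers of $\varphi$ are closed under union and intersection. They are also permuted by the automorphisms of the tree, which act transitively on the leaves. The union of the images of a nonempty minimizer is the set of all leaves. Hence $\min\varphi=0$.

Suppose that a proper nonempty minimizer exists, and choose one, $B$, that is minimal under inclusion. Its images are pairwise equal or disjoint, and they cover the leaves. Call the leaf sets of the three subtrees below the root *branches*.

If $B$ contained leaves $\ell,\ell'$ from different branches, then every automorphism fixing $\ell$ would preserve $B$. So $B$ would contain both branches that avoid $\ell$. The same holds for $\ell'$, so $B$ would contain all leaves, which is impossible. Thus each image of $B$ lies in one branch. Each branch is then a union of images, and hence a minimizer.

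However, the leaves of a branch determine the value at its top node, which has entropy $\log_23-\frac23$. They also determine the independent choices at its $(\tau-1)/3$ internal nodes, and are determined by these data. Therefore
$$\varphi(\text{branch})=\log_23-\tfrac23+\tfrac{\tau-1}3\log_23-\tfrac\tau3\log_23=\tfrac23(\log_23-1)>0,$$
a contradiction.

**Step 2: most derivations are spread.** For $y\in\mathcal D$, let $\nu_I(y)$ be the fraction of derivations that agree with $y$ on the leaves in $I$. Call $y$ *spread* if
$$\nu_I(y)\le\gamma^{-n|I|}\quad\text{for every }I .$$
Equality holds when $I$ is empty or contains all leaves. For any other $I$ and uniform $y$, the variable $-\log_2\nu_I(y)$ is a sum of $n$ independent, identically distributed terms. Their law does not depend on $x$, and their mean is $H(I)>|I|\log_2\gamma$. By the law of large numbers, a fraction $1-o(1)$ of the derivations are spread. The set $\mathcal A$ of spread derivations in $\mathcal G$ thus satisfies $|\mathcal A|\ge(\kappa-o(1))|\mathcal D|$.

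**Step 3: the second moment.** Let $Z$ count the choices of one index from each list whose points are the leaves of a derivation in $\mathcal A$. With $\mu=m/2^n$, we have $\mathbb EZ=|\mathcal A|\mu^k$.

Condition on the points of one successful choice. At most $m^{k-|I|}$ choices share its indices exactly on $I$. By spreadness, each of them succeeds with conditional probability at most $|\mathcal D|\gamma^{-n|I|}2^{-n(k-|I|)}$. Since $\mu\gamma^n=m/\lambda_t^n$, summing over $I$ gives
$$\mathbb EZ^2\le\mathbb EZ\cdot|\mathcal D|\mu^k\sum_I(\mu\gamma^n)^{-|I|}=\mathbb EZ\cdot|\mathcal D|\mu^k\,(1+\lambda_t^n/m)^k .$$
By the Cauchy–Schwarz inequality,
$$\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge(\kappa-o(1))\,(1+\lambda_t^n/m)^{-k}.\qquad∎$$
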